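# Scan-and-Intersect: the optimal rate for every topic in nonparametric topic modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately each topic of a Dirichlet topic model can be estimated from the word distributions of $M$ documents, when the number of topics and the Dirichlet parameter are unknown. The topics need only be distinct: they may be linearly dependent, or lie inside the convex hull of the others. A single algorithm with no tuning input recovers the number of topics and estimates topic $k$ at the rate $M^{-1/\min(\gamma_k,2)}$, where $\gamma_k$ is an explicit function of the subspaces spanned by the topics and of their Dirichlet weights. We prove a matching local minimax lower bound. The bounds agree up to constants for all Dirichlet parameters outside finitely many hyperplanes, and up to logarithms for the rest.

## 1 Introduction

In Latent Dirichlet Allocation (Blei et al., 2003), the word distribution of a document is a random convex combination of topics. Inference is hardest when neither the number of topics nor their arrangement is known.

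Yurochkin, Guha and Nguyen (2017) approached this problem geometrically with the Conic Scan-and-Cover (CoSAC) algorithm. Their main theorem assumes that the word distributions of the documents are observed. It states that CoSAC consistently estimates the vertices of the topic simplex and their number. The theorem requires the incenter of the simplex, and tuning parameters whose admissible range depends on the unknown simplex. It gives no rate.

We work with the same observations, remove these requirements, and find the optimal rate for each topic. The topics need not form a simplex. The law of the documents is singular along the subspaces spanned by topics. We locate each such subspace to an accuracy set by the strength of its singularity, and recover a topic by intersecting the best located subspaces through it.

For a simplex with $K$ vertices and Dirichlet weights $1/K$, the resulting error is of order $M^{-K}$, whereas the error of CoSAC is at least of order $M^{-K/(K-1)}$. Whenever the weights sum to at most one, every topic of every configuration is estimated faster than $1/M$.

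Moment methods are the other main route to dependent topics. They give rates of order $M^{-1/2}$, and we use them for initialization.

Section 2 reviews earlier work and describes the approach. Section 3 gives the algorithm and its rates, and Section 4 gives the lower bound. Section 5 contains examples and Section 6 a discussion. Proofs are in the Appendix.

## 2 The geometry of topic models

**Background and related work.** Let $\beta_1,\dots,\beta_K$ be distinct points of the vocabulary simplex $\Delta^{V-1}$, with $K\ge2$. Let $\alpha\in(0,\infty)^K$. We observe independent vectors
$$p_m=\sum_{j=1}^K\theta_{mj}\beta_j,\qquad \theta_m\sim \mathrm{Dir}_K(\alpha),\qquad m=1,\dots,M.$$
The unknown parameter is $\mu=\sum_j\alpha_j\delta_{\beta_j}$, and $P_\mu$ is the law of $p_m$. Write $\alpha(I)=\sum_{j\in I}\alpha_j$ and $\alpha_0=\sum_j\alpha_j$. Asymptotics are for $M\to\infty$, and constants may depend on $\mu$ and $V$.

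X. Nguyen (2015) obtained posterior contraction rates for the topic polytope. For linearly independent topics, the rate $M^{-1/2}$ is attained by spectral methods (Anandkumar et al., 2012) and by geometric ones (Yurochkin et al., 2019). Bing et al. (2020) treat unknown $K$ under an anchor word assumption.

The closest results for arbitrary topics are those of Do et al. (2025), for known $\alpha_0$, and V. Nguyen and Ho (2026), for unknown $\alpha_0$. With $K$ correctly specified, both obtain $M^{-1/2}$ up to logarithms. They need only finitely many words per document, so their bounds apply to our observations as well.

Faster rates are known for the uniform distribution. Up to logarithms, the rate $1/M$ holds on a polytope (Brunel, 2016) and on a high-dimensional simplex (Najafi et al., 2021; see Saberi et al., 2025, for lower bounds). On the real line, the rates for locating an endpoint, a pole or a cusp of a density are classical (Prakasa Rao, 1968; Ibragimov and Has'minskii, 1981). Our exponents reduce to these when the topics are collinear. In general $P_\mu$ is a multivariate Dirichlet spline (cf. Karlin et al., 1986), with intersecting singularities of several dimensions. The main work is to determine their joint effect.

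**The Scan-and-Intersect approach.** Multiply a document by an independent $R\sim\mathrm{Gamma}(\alpha_0,1)$, as Anderson et al. (2013) do for uniform simplices. The product has the law of
$$Y=\sum_jG_j\beta_j,\qquad \mathbb E e^{i\langle\xi,Y\rangle}=\prod_j(1-i\langle\xi,\beta_j\rangle)^{-\alpha_j},\tag{1}$$
where the $G_j\sim\mathrm{Gamma}(\alpha_j,1)$ are independent. At a high frequency $\xi$, each topic damps this product unless it is orthogonal to $\xi$. We therefore tilt a trial subspace until the response at frequencies orthogonal to it is largest, double the frequency, and repeat. Averaging over a band of frequencies concentrates the statistic on documents near the subspace, which keeps its variance small.

## 3 Geometric estimation of the topics

### 3.1 Flats and their exponents

Let $\mathcal E$ be the linear span of all the topics. Orthogonal complements are taken in $\mathcal E$, and $\Pi_F$ is the orthogonal projection onto $F$. A *flat* is the linear span of a nonempty set of topics. The weight outside a flat $F$ is
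$$A(F)=\alpha(\{j:\beta_j\notin F\}).$$
For $w\in\mathcal E\setminus F$, let
$$J(F,w)=\{j:\ \beta_j-\lambda_jw\in F\text{ for some }\lambda_j\neq0\}.$$
These are the topics gained by extending $F$ in direction $w$. Put $L(F,w)=\alpha(J(F,w))$ if the $\lambda_j$ take both signs, and $L(F,w)=0$ otherwise. Let $L(F)=\max_wL(F,w)$, with $L(\mathcal E)=0$. Note that $L(F)\le A(F)$.

The exponents of a flat and of a topic are
$$\kappa(F)=A(F)+(L(F)-1)_+,\qquad 
\gamma_k=\max_{w\in\mathcal E\setminus\mathbb R\beta_k}\ \min\{\kappa(F):\beta_k\in F,\ w\notin F\}.\tag{2}$$
Equivalently, $\gamma_k$ is the least $\gamma$ for which the flats through $\beta_k$ with $\kappa(F)\le\gamma$ intersect in the line $\mathbb R\beta_k$. Define
$$r_k(M)=M^{-1/\min(\gamma_k,2)}.$$

The form of $\kappa$ comes from the mass near a flat.

**Proposition 1.** *Let $F\ne\mathcal E$ be a flat with $A(F)<2$, and let $b=A(F)-(L(F)-1)_+$. For $0<t\le1/2$,*
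$$\mathbb P(\operatorname{dist}(Y,F)\le t)\le Ct^{b}\ell(t),$$
*where $\ell(t)=\log(1/t)$ if $L(F)=1$, and $\ell(t)=1$ otherwise.*

At resolution $\delta$, the response in (1) has size $\delta^{A(F)}$, and its variance is at most of order $\delta^b\ell(\delta)/M$. Comparing the two leads to the exponent $2A(F)-b=\kappa(F)$.

**Critical parameters.** Call topic $k$ *critical* in either of these cases:

- $\gamma_k=2$;
- $\gamma_k<2$, and some flat through $\beta_k$ with $\kappa(F)=\gamma_k$ has $L(F)=1$ or strictly contains another such flat.

For given topics, these cases confine $\alpha$ to finitely many hyperplanes. Indeed, $\kappa$ and $L$ are piecewise linear in $\alpha$. If $F_0\subsetneq F$ and $\beta_j\in F\setminus F_0$, then $\kappa(F_0)$ is strictly increasing in $\alpha_j$, while $\kappa(F)$ does not involve $\alpha_j$.

If $\alpha_0\le1$, then $\kappa=A<1$ for every flat. In that case no topic is critical and every $\gamma_k<1$.

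### 3.2 The Scan-and-Intersect algorithm

Split the documents into two halves. For $M\ge 2V$, the first half spans $\mathcal E$ almost surely. Let $\mathbb P_1$ be its empirical law, and define the moment distance
$$\mathsf d(P,P')=\sup_{n\in\mathbb N_0^V}2^{-|n|}\Big|\int x^n\,d(P-P')\Big|.$$
Consider parameters $\mu'$ supported in $\mathcal E\cap\Delta^{V-1}$. Let $\hat K$ be the least number of atoms for which $\mathsf d(P_{\mu'},\mathbb P_1)\le M^{-1/4}$ is achievable. The *pilot* $\bar\mu=\sum_j\bar\alpha_j\delta_{\bar\beta_j}$ minimizes this distance, to within $M^{-1/2}$, among parameters with at most $\hat K$ atoms.

**Proposition 2.** *We have $\mathbb P(\hat K=K)\to1$. After relabeling,*
$$\max_j\big(|\bar\alpha_j-\alpha_j|+\|\bar\beta_j-\beta_j\|\big)=O_P(M^{-1/2}).$$

For known $K$ and $\alpha$ in a compact set, this rate follows from V. Nguyen and Ho (2026). We claim no novelty for it, and include a proof of the version we need.

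**Algorithm 1 (Scan-and-Intersect).** If any step is undefined, return the pilot.

1. *List the flats.* For a set $I$ of labels, let $\mathrm{rk}(I)$ count the singular values of $(\bar\beta_j)_{j\in I}$ above $M^{-1/4}$. List the nonempty proper subsets $I$ whose rank increases on adding any other label. Each represents a flat $F$. Let $\bar F$ be the span of the top $\mathrm{rk}(I)$ left singular vectors, and write $y=(y^\parallel,y^\perp)\in\bar F\oplus\bar F^\perp$.

2. *Estimate their exponents.* Group together labels $i,j\notin I$ with $\mathrm{rk}(I\cup\{i,j\})=\mathrm{rk}(I)+1$. Regard them as having opposite signs if $\langle\bar\beta_i^\perp,\bar\beta_j^\perp\rangle<0$. Using these groups as the sets $J(F,w)$, compute $\hat\kappa(F)$ from (2) with weights $\bar\alpha$.

3. *Rescale.* For each document in the second half, set $Y_m=R_mp_m$, with independent $R_m\sim\mathrm{Gamma}(\bar\alpha_0,1)$.

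4. *Scan each listed flat.* Identify $\bar F^\perp$ isometrically with $\mathbb R^q$. Take a shortest $\xi_0$ with $|\langle\xi_0,\bar\beta_j^\perp\rangle|\ge3\sqrt q\,\|\bar\beta_j^\perp\|$ for all $j\notin I$. For linear maps $Z:\bar F\to\bar F^\perp$, with the Frobenius norm, define
$$\phi(x)=e^{i\langle\xi_0,x\rangle}\prod_{l=1}^q\Big(\frac{\sin x_l}{x_l}\Big)^2,\qquad 
S_\delta(Z)=\Big|\operatorname*{mean}_m\ \phi\Big(\frac{Y_m^\perp-ZY_m^\parallel}{\delta}\Big)\Big|.$$
Set $Z_0=0$ and $\delta_i=2^{-i}M^{-1/4}$. For $0\le i<\lceil\log^2M\rceil$, let $Z_{i+1}$ maximize $S_{\delta_i}$ over a $(\delta_i/\log M)$-net of the ball $\|Z-Z_i\|\le\delta_i$. Let $\hat F$ be the graph of the last iterate.

5. *Intersect.* Let $\mathcal F_k(\gamma)$ consist of the listed flats containing label $k$ with $\hat\kappa(F)\le\gamma$. Let $\hat\gamma_k$ be the least $\gamma$ for which $\sum_{F\in\mathcal F_k(\gamma)}\Pi_{\bar F^\perp}$ has at most one eigenvalue below $M^{-1/4}$ on $\mathcal E$. If $\hat\gamma_k\ge2-1/\log M$, return $\hat\beta_k=\bar\beta_k$. Otherwise return
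$$\hat\beta_k\in\operatorname*{argmin}_{x\in\mathcal E\cap\Delta^{V-1}}\ \sum_{F\in\mathcal F_k(\hat\gamma_k)}\operatorname{dist}(x,\hat F)^2.$$

The scan needs no data-dependent stopping rule. Its steps shrink geometrically, so those taken after the signal is lost cost only a constant factor.

**Proposition 3.** *Let $F\neq\mathcal E$ be a flat with $\kappa(F)<2$. If $L(F)\neq1$, then $\|\Pi_{\hat F}-\Pi_F\|=O_P(M^{-1/\kappa(F)})$. If $L(F)=1$, the same holds with $M/\log M$ in place of $M$.*

**Theorem 1.** *For any distinct topics and any $\alpha\in(0,\infty)^K$, Algorithm 1 satisfies $\mathbb P(\hat K=K)\to1$. After relabeling, for every $k$,*
$$\|\hat\beta_k-\beta_k\|=\begin{cases}O_P\big(r_k(M)\big)&\text{if topic $k$ is not critical},\\ O_P\big(r_k(M/\log M)\big)&\text{if it is critical}.\end{cases}$$
*For fixed $\alpha$, these statements hold uniformly over all configurations in a small enough neighborhood that have the same linearly dependent subsets.*

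**Remark.** For fixed $K$ and $V$, the algorithm can be run in $M(\log M)^{O(1)}$ operations on real numbers, with probability tending to one. Each scan evaluates polylogarithmically many scores. Dropping moments of degree above $\log_2M$ changes $\mathsf d$ by at most $1/M$, which does not affect the proofs. The pilot is then found by bisection on a polylogarithmic number of polynomial inequalities, of degree $O(\log M)$, in a bounded number of variables (Basu et al., 1996). We do not claim a running time polynomial in $K$.

## 4 Optimality of the rates

A direction attaining the maximum in (2) is one in which topic $k$ is hardest to locate. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Proposition 4.** *Let $w$ attain the maximum in (2), adjusted by a multiple of $\beta_k$ so that $\langle\mathbf 1,w\rangle=0$. Obtain $\mu_\varepsilon$ from $\mu$ by replacing $\beta_k$ with $\beta_k+\varepsilon w$. For $\varepsilon=2^{-n}$ and all large $n$,*
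$$H^2(P_\mu,P_{\mu_\varepsilon})\le C\,\varepsilon^{\min(\gamma_k,2)}\,n^{2K-2}.$$
*If topic $k$ is not critical, the factor $n^{2K-2}$ can be omitted.*

**Theorem 2.** *Suppose that $\beta_k$ has positive entries and topic $k$ is not critical. There are $c>0$ and parameters $\mu^{(M)}\to\mu$, differing from $\mu$ only in topic $k$, such that for all large $M$ every estimator $\tilde\beta$ satisfies*
$$\max_{\mu'\in\{\mu,\mu^{(M)}\}}\mathbb P_{\mu'}\big(\|\tilde\beta-\beta_k(\mu')\|\ge c\,r_k(M)\big)\ge\tfrac14 .$$
*For a critical topic, the same holds with $r_k(M\log^{2K-2}M)$.*

Positivity serves only to keep the perturbed topic in $\Delta^{V-1}$. The bound applies even to estimators that know $K$, $\alpha$ and all the other topics.

Say that the topics are in *general position* if any $\dim\mathcal E$ of them are independent. In that case Theorems 1 and 2 also give the minimax rate over a small fixed neighborhood of the configuration in $\mathcal E$.

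## 5 Examples

**Simplices.** For independent topics, $L=0$ and $\gamma_k=\max_{j\ne k}\alpha_j$. A topic is critical only if this maximum equals $2$.

CoSAC returns observed documents as its estimates. Since $\|p_m-\beta_k\|\ge c(1-\theta_{mk})$ and $\mathbb P(1-\theta_{mk}\le t)\le Ct^{\alpha_0-\alpha_k}$, a union bound shows that its error is at least of order $M^{-1/(\alpha_0-\alpha_k)}$.

| Dirichlet weights | CoSAC, at best | Optimal rate |
|---|---|---|
| $\alpha_j=1/K$ | $M^{-K/(K-1)}$ | $M^{-K}$ |
| $\alpha_j=1$ | $M^{-1/(K-1)}$ | $M^{-1}$ |
| $\alpha_j=3$ | $M^{-1/(3K-3)}$ | $M^{-1/2}$ |

**More topics than dimensions.** Take $K$ topics in general position, with $\dim\mathcal E=d$ and $\alpha_j=1/K$. A maximal proper flat omits $K-d+1$ topics. Every topic, extreme or interior, therefore has optimal rate $M^{-K/(K-d+1)}$.

**Three collinear topics.** With weights $3/5$, the endpoints have rate $M^{-5/6}$. The flat spanned by the middle topic has $A=L=6/5$, so that topic has the slower rate $M^{-5/7}$.

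**A regular pentagon and its center.** Give all six topics weight $3/8$. A flat spanned by the center and one vertex has $A=L=3/2$, so $\kappa=2$. The flat spanned by the center alone has $A=15/8$ and $L=0$. The center thus has rate $M^{-8/15}$, which shows that hyperplanes alone do not determine the answer.

## 6 Discussion

When the word distributions of the documents are observed, formula (2) gives the optimal exponent for every topic of every finite Dirichlet model. One procedure attains all these exponents at once.

The exact logarithmic factors at critical parameters remain open. We have not tracked the dependence of the constants on $K$, $V$ and the separation of the topics. The alternative in Theorem 2 may break exact linear dependencies among the topics, so prior knowledge of such dependencies could permit faster rates. Finally, like the theorem of Yurochkin et al. (2017), our results do not account for the sampling of words within a document.

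## A Proofs of main theorems

We write $\lesssim$ and $\asymp$ for inequalities up to constants. In A.1 and A.3 the constants depend on the topics only through bounds on finitely many nonzero lengths, angles and singular values. They are therefore uniform over the neighborhoods in Theorem 1, on which $A$, $L$ and $\kappa$ are constant.

### A.1 Mass near a flat

*Proof of Proposition 1.* Write $A=A(F)$ and $L=L(F)$. All indices in this proof refer to topics outside $F$. Let
$$v_j=\Pi_{F^\perp}\beta_j,\qquad X(g)=\sum_j g_jv_j,\qquad \nu(dg)=\prod_j g_j^{\alpha_j-1}dg$$
on the positive orthant. Fix $A_1\in(A,2)$. We claim that
$$N(t):=\nu\{1\le\max_jg_j\le2,\ \|X(g)\|\le t\}\lesssim t^{A_1}+t^{1+A-L},\qquad 0<t\le1.\tag{3}$$

Only small $t$ matters. Fix an index $a$ with $g_a\in[1,2]$, let $J=\{j:v_j\in\mathbb Rv_a\}$, and let $c>0$ be small. The region where $g_j\ge c$ for some $j\notin J$ contributes $O(t^2)$, by integrating first over $(g_a,g_j)$. If all $v_j$ with $j\in J$ point the same way, the remaining region contributes nothing, because there $\|X(g)\|\ge\|v_a\|-Cc>t$.

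Otherwise $\alpha(J)\le L$. Integrating over $g_a$ gives a factor $O(t)$, which suffices if $J$ contains every index. If it does not, choose a unit vector $u$ orthogonal to $v_a$ and to no $v_j$ with $j\notin J$. The other coordinates must satisfy $|\sum_{j\notin J}g_j\langle u,v_j\rangle|\le t$.

On bounded sets $\nu$ is comparable to a product of gamma laws. Esseen's (1966) inequality states that $\mathbb P(|\zeta|\le t)\le Ct\int_{-1/t}^{1/t}|\mathbb Ee^{is\zeta}|\,ds$ for every real random variable $\zeta$. The last constraint therefore has measure
$$\lesssim t\int_0^{1/t}(1+s)^{-(A-\alpha(J))}ds\lesssim t^{A-L}+t\log(1/t).$$
This proves (3).

Now decompose according to the dyadic size of $\max_jG_j$. By homogeneity of $\nu$, with sums over $\rho\in\{t,2t,4t,\dots\}$,
$$\mathbb P(\|X(G)\|\le t)\lesssim t^A+\sum_\rho e^{-\rho}\rho^AN(t/\rho)\lesssim t^A+t^{1+A-L}\sum_\rho e^{-\rho}\rho^{L-1}.$$
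The last sum is $O(t^{L-1})$, $O(\log(1/t))$ or $O(1)$, according as $L<1$, $L=1$ or $L>1$. ∎

### A.2 The pilot estimate

**Lemma 1.** *Among parameters with finitely many atoms, $P_\mu$ determines $\mu$. Moreover, the derivatives of the moments of $P_\mu$ cannot all vanish in a nonzero direction $(\dot\alpha,\dot\beta)$.*

*Proof.* Choose $u$ so that the numbers $x_j=\langle u,\beta_j\rangle$ are distinct, and let $X=\langle u,p_1\rangle$. We use a contour representation of the kind in Lijoi and Regazzini (2004).

For $t>0$, the identity of Cifarelli and Regazzini (1990) reads
$$\mathbb E(z-itX)^{-\alpha_0}=\prod_j(z-itx_j)^{-\alpha_j}.$$
It holds for large positive $z$, and by continuation outside the half-strip $(-\infty,0]+it[\min x_j,\max x_j]$. Hankel's formula for $1/\Gamma$ gives
$$\mathbb Ee^{itX}=\frac{\Gamma(\alpha_0)}{2\pi i}\int e^z\prod_j(z-itx_j)^{-\alpha_j}dz,$$
where the contour surrounds the half-strip.

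For large $t$, deform the contour into one loop around each cut $itx_j+(-\infty,0]$. Let $\mathcal C$ be the loop at distance one from $(-\infty,0]$. Then
$$\mathbb Ee^{itX}=\sum_je^{itx_j}t^{\alpha_j-\alpha_0}c_j(1/t),\tag{4}$$
$$c_j(h)=\frac{\Gamma(\alpha_0)}{2\pi i}\int_{\mathcal C}e^zz^{-\alpha_j}\prod_{l\ne j}\big(hz+i(x_j-x_l)\big)^{-\alpha_l}dz.$$
Near $h=0$, the function $c_j$ is smooth jointly in $h$ and the parameters, and
$$c_j(0)=\frac{\Gamma(\alpha_0)}{\Gamma(\alpha_j)}\prod_{l\ne j}\big(i(x_j-x_l)\big)^{-\alpha_l}\neq0.$$

Thus (4) and its first parameter derivatives have asymptotic expansions to every order in the terms $e^{itx}t^{-s}$ and $e^{itx}t^{-s}\log t$. Such expansions are unique, because a nonzero trigonometric polynomial does not tend to zero.

It follows that the law of $X$ determines the $x_j$ and the numbers $\alpha_0-\alpha_j$. These numbers sum to $(K-1)\alpha_0$, so the law determines $\alpha$. To compare two parameters, choose $u$ separating all their atoms. A parameter with one atom gives a point mass, which $P_\mu$ is not. This proves the first claim.

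If all moment derivatives vanish, so does the derivative of $\mathbb Ee^{itX}$, since it is entire in $t$. In its expansion, the coefficients of $e^{itx_j}t^{\alpha_j-\alpha_0+1}$ and $e^{itx_j}t^{\alpha_j-\alpha_0}\log t$ give $\langle u,\dot\beta_j\rangle=0$ and $\dot\alpha_j=\dot\alpha_0$. Since $K\ge2$, we get $\dot\alpha=0$. Since $u$ ranges over a dense set, we get $\dot\beta=0$. ∎

*Proof of Proposition 2.* By Lemma 1, finitely many moments form an immersion at the true parameter. Hence there is a neighborhood $\mathcal U$ on which the distance between any two parameter vectors is at most $C$ times the $\mathsf d$-distance between their laws.

Suppose that $\mu_n$ has at most $K$ atoms and $\mathsf d(P_{\mu_n},P_\mu)\to0$. Write $\mu_n=a_n\pi_n$, with $\pi_n$ a probability measure. Along a subsequence, $\pi_n\to\pi$ and $a_n\to a\in[0,\infty]$.

If $a=\infty$, the covariance $\mathrm{Cov}(\pi_n)/(1+a_n)$ tends to zero. If $a=0$, then $\mathbb E\sum_j\theta_j(1-\theta_j)\le a_n\to0$, so the limit law has finite support. Both cases are impossible, because $P_\mu$ has no atoms. Continuity of moments now gives $P_{a\pi}=P_\mu$, so $a\pi=\mu$ by Lemma 1.

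Consequently there is $c_0>0$ with the following property. Every $\mu'$ with at most $K$ atoms and $\mathsf d(P_{\mu'},P_\mu)\le c_0$ has exactly $K$ atoms and, after relabeling, lies in $\mathcal U$.

Finally,
$$\mathbb E\,\mathsf d(\mathbb P_1,P_\mu)^2\lesssim M^{-1}\sum_n4^{-|n|}\lesssim M^{-1}.$$
Therefore $\hat K=K$ with probability tending to one. On that event,
$$\mathsf d(P_{\bar\mu},P_\mu)\le2\,\mathsf d(\mathbb P_1,P_\mu)+M^{-1/2},$$
which gives the rate. The argument is uniform over true parameters in $\mathcal U$ whose laws are within $c_0/2$ of $P_\mu$. ∎

### A.3 Rates of the Scan-and-Intersect algorithm

*Proof of Proposition 3.* Condition on the first half of the data, on the event that $\hat K=K$ and the pilot errors are at most $C_0M^{-1/2}$. For large $C_0$ and $M$, this event has probability arbitrarily close to one.

For large $M$, all ranks and signs in steps 1 and 2 are then correct, and $\hat\kappa-\kappa=O(M^{-1/2})$. Also, $F$ is the graph of a map $Z_*$ with $\|Z_*\|=O(M^{-1/2})$.

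The chi-squared divergence of $\mathrm{Gamma}(\bar\alpha_0,1)$ from $\mathrm{Gamma}(\alpha_0,1)$ is
$$\frac{\Gamma(2\bar\alpha_0-\alpha_0)\Gamma(\alpha_0)}{\Gamma(\bar\alpha_0)^2}-1=O(1/M).$$
By Cauchy–Schwarz, an event of probability $\pi$ when the $R_m$ have shape $\alpha_0$ has probability at most $C\sqrt\pi$ in the algorithm. We may therefore assume that the $Y_m$ have law (1).

Write $A=A(F)$ and $\kappa=\kappa(F)$. Consider $Z=Z_*+\delta z$, with $\|z\|\le2$ and $\delta\le M^{-1/4}$. With $X=Y^\perp-Z_*Y^\parallel$, the summand in the score is
$$\phi_z=\phi(X/\delta-zY^\parallel).$$

*The mean.* We have $\phi(x)=\int\chi(\xi)e^{i\langle\xi,x\rangle}d\xi$, where $\chi$ is a product of triangular densities on the cube $Q=\xi_0+[-2,2]^q$. The norm of $\xi_0$ is bounded in terms of $K$ and $V$: given $K$ unit vectors, a random unit vector has, with positive probability, inner products with all of them bounded away from zero.

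For $j\notin I$, the function $\langle\xi,\bar\beta_j^\perp\rangle$ has constant sign on $Q$ and modulus at least $\|\bar\beta_j^\perp\|\ge c$. By (1),
$$\delta^{-A}\mathbb E\phi_z=\int\chi(\xi)\prod_{j\notin I}\big(\delta-i\langle\xi,\beta_j^\perp-Z\beta_j^\parallel\rangle\big)^{-\alpha_j}\prod_{j\in I}\big(1+i\langle\xi,z\beta_j^\parallel\rangle\big)^{-\alpha_j}d\xi .$$
Up to a uniform $o(1)$, the first product is a constant of modulus one times
$$\omega(\xi)=\prod_{j\notin I}|\langle\xi,\bar\beta_j^\perp\rangle|^{-\alpha_j}\asymp1.$$
Hence, uniformly in $\delta$ and $z$,
$$\delta^{-A}|\mathbb E\phi_z|=\Lambda(z)+o(1),\qquad \Lambda(z)=\Big|\int\chi\,\omega\prod_{j\in I}\big(1+i\langle\xi,z\beta_j^\parallel\rangle\big)^{-\alpha_j}d\xi\Big|.\tag{5}$$

The function $\Lambda$ has a bounded Lipschitz constant, and each factor in its product has modulus at most one. The vectors $\beta_j^\parallel$, $j\in I$, span $\bar F$ with least nonzero singular value bounded below. So if $\|z\|\ge1/2$, then $\|z\beta_j^\parallel\|\ge c$ for some $j\in I$. Since $\chi$ is a bounded density on a cube of fixed size, $|\langle\xi,z\beta_j^\parallel\rangle|\ge c'$ on a set of $\chi$-mass at least $1/2$. Thus, for some $c_1>0$,
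$$\Lambda(z)\le\Lambda(0)-4c_1\qquad\text{whenever }\tfrac12\le\|z\|\le2.\tag{6}$$

*The fluctuation.* The function $\phi$ and each of its derivatives are $O((1+\|x\|)^{-2})$. Also $\|Y\|\le\sum_jG_j$ and
$$1+\|X\|/\delta\le(1+2\|Y\|)\big(1+\|X/\delta-zY^\parallel\|\big).$$
So every $z$-derivative of a fixed order, including order zero, satisfies
$$|\partial\phi_z|^2\lesssim e^{\sum_jG_j/2}(1+\|X\|/\delta)^{-4}.$$

Up to a constant, the exponential factor changes the law of $G$ to that of $2G$. Since $\|X\|\ge\operatorname{dist}(Y,F)$ and $b<2$, Proposition 1 gives
$$\mathbb E|\partial\phi_z|^2\lesssim\sum_{l\ge0}2^{-4l}\,\mathbb P(\|X\|\le2^l\delta)\lesssim\delta^b\ell(\delta).$$
Let $W_\delta(z)$ be the sample mean of $\phi_z$ minus its expectation. The Sobolev embedding on the ball $\|z\|\le2$ yields $\mathbb E\sup_z|W_\delta(z)|^2\lesssim\delta^b\ell(\delta)/M$. As $2A-b=\kappa$,
$$\mathbb P\Big(\sup_{\|z\|\le2}|W_\delta(z)|>c_1\delta^A\Big)\lesssim\frac{\ell(\delta)}{M\delta^{\kappa}}.\tag{7}$$

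*The iteration.* Suppose that $\|Z_i-Z_*\|\le\delta_i$, as holds for $i=0$. Suppose also that the event in (7) does not occur at $\delta_i$. All candidates then have $\|z\|\le2$, and one has $\|z\|\le1/\log M$.

By (5), that candidate scores at least $\delta_i^A(\Lambda(0)-c_1-o(1))$. By (6), every candidate with $\|z\|\ge1/2$ scores at most $\delta_i^A(\Lambda(0)-3c_1+o(1))$. Hence $\|Z_{i+1}-Z_*\|\le\delta_{i+1}$.

Whatever the data, the steps from $Z_i$ onward have total length at most $2\delta_i$. Summing (7) over the earlier scales gives, for every $i\le\lceil\log^2M\rceil$,
$$\mathbb P\big(\|Z_{\rm last}-Z_*\|>3\delta_i\big)\lesssim\frac{\ell(\delta_i)}{M\delta_i^\kappa}.$$
Take $\delta_i$ to be a large multiple of $M^{-1/\kappa}$, or of $(\log M/M)^{1/\kappa}$ if $L(F)=1$. For large $M$ this scale lies in the scanned range. Since $\|\Pi_{\hat F}-\Pi_F\|\lesssim\|Z_{\rm last}-Z_*\|$, the claim follows. ∎

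*Proof of Theorem 1.* The claim about $\hat K$ is Proposition 2.

For any family of flats, the kernel of $\sum_F\Pi_{F^\perp}$ is their intersection. With probability tending to one, the eigenvalue test in step 5 is therefore correct for each of the finitely many families. Hence $\hat\gamma_k-\gamma_k=O_P(M^{-1/2})$. If $\gamma_k\ge2$, the pilot is returned with probability tending to one, and we are done.

Let $\gamma_k<2$. With probability tending to one, the selected flats all have $\kappa(F)\le\gamma_k$, and they intersect in $\mathbb R\beta_k$. Since $\langle\mathbf 1,\beta_k\rangle=1$, every $v\in\mathcal E$ with $\langle\mathbf1,v\rangle=0$ satisfies $\|v\|^2\lesssim\sum_F\operatorname{dist}(v,F)^2$. By Proposition 3, the same holds for the $\hat F$ with probability tending to one. Apply it to $v=\hat\beta_k-\beta_k$ and use the minimality of $\hat\beta_k$:
$$\|\hat\beta_k-\beta_k\|^2\lesssim\sum_F\operatorname{dist}(\beta_k,\hat F)^2\le\sum_F\|\Pi_{\hat F}-\Pi_F\|^2.$$
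Proposition 3 bounds each term. A logarithm survives only if a selected flat has $\kappa(F)=\gamma_k$ and $L(F)=1$, in which case topic $k$ is critical. Uniformity follows from that of the constants in Propositions 1–3. ∎

### A.4 The lower bound

*Proof of Proposition 4.* Put $\gamma=\min(\gamma_k,2)$. By the choice of $w$,
$$\kappa(F)\ge\gamma_k\quad\text{for every flat with }\beta_k\in F,\ w\notin F.\tag{8}$$
For finite measures let $\mathcal D(P,P')=\int(dP-dP')^2/(dP+dP')$. Then $H^2\le\mathcal D\le2H^2$, and neither quantity increases under a measurable map.

We split the model according to the sizes of the topic weights. In each piece, part of the perturbation is absorbed by changing the large weights, and the remainder is compared with the mass of the other pieces.

**Step 1: decomposition.** On $(0,\infty)^K$ let
$$\nu(dg)=\prod_jg_j^{\alpha_j-1}dg,\qquad Bg=\sum_jg_j\beta_j,\qquad B'g=Bg+\varepsilon g_kw.$$
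Let $f$ and $f'$ be the densities on $\mathcal E$ of the images of $\nu$ under $B$ and $B'$. Both maps satisfy $\langle\mathbf1,Bg\rangle=\langle\mathbf1,B'g\rangle=\sum_jg_j$. Restricting the images to $\{\langle\mathbf1,y\rangle\le1\}$ and applying $y\mapsto y/\langle\mathbf1,y\rangle$ therefore gives a common constant multiple of $P_\mu$ and $P_{\mu_\varepsilon}$.

Take a smooth $\psi\ge0$, supported in $[1/2,2]$, with $\sum_{l\in\mathbb Z}\psi(2^lx)^2=1$ for $x>0$. For $s\in\{1,\frac12,\frac14,\dots\}^K$, put
$$\nu_s(dg)=\prod_j\psi(g_j/s_j)^2\,\nu(dg),\qquad m_s=\prod_js_j^{\alpha_j}.$$
Let $f_s,f_s'$ be the densities of the two images of $\nu_s$. The $\nu_s$ sum to $\nu$ on $(0,1]^K$, so Minkowski's inequality gives
$$H(P_\mu,P_{\mu_\varepsilon})\lesssim\sum_s\sqrt{u_s},\qquad u_s=\int\frac{(f_s-f_s')^2}{f+f'}.\tag{9}$$

Fix $s$. For dyadic $t$, let
$$I_t=\{j:s_j<t\},\qquad F_t=\operatorname{span}\{\beta_j:j\notin I_t\}.$$
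We use the $n$ levels $\mathcal T=\{s_k,s_k/2,\dots,2\varepsilon s_k\}$. On these levels $F_t$ contains $\beta_k$, and it grows as $t$ decreases. Let $t_0$ be the largest $t\in\mathcal T$ with $w\in F_t$, or $t_0=\varepsilon s_k$ if there is none.

All coefficients in linear relations below are chosen from a fixed finite list, so the constants do not depend on $s$ or $\varepsilon$.

**Step 2: absorbing the perturbation.** We claim that
$$\mathcal D(f_s,f_s')\lesssim m_s(\varepsilon s_k/t_0)^2.\tag{10}$$
This is immediate if $\varepsilon s_k/t_0$ is bounded below, because $\nu_s$ has mass $Cm_s$.

Otherwise $w=Bc$, with $c$ supported on $\{j:s_j\ge t_0\}$, and so $B'g=B(g+\varepsilon g_kc)$. In the coordinates $g_j/s_j$, the linear map $g\mapsto g+\varepsilon g_kc$ differs from the identity by $O(\varepsilon s_k/t_0)$. In the same coordinates, $\nu_s/m_s$ is a fixed measure whose density has a smooth, compactly supported square root. The map therefore moves this measure by $O(\varepsilon s_k/t_0)$ in Hellinger distance. Applying $B$ proves (10).

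**Step 3: comparison with the other pieces.** We claim that
$$f_s+f_s'\lesssim\rho_s\,(f+f'),\qquad \rho_s=\prod_{t\in\mathcal T,\ t>t_0}2^{-(L(F_t,w)-1)_+}.\tag{11}$$

For levels $t>t_0$ we have $w\notin F_t$. Hence the sets $J_t=J(F_t,w)$ grow as $t$ decreases, and their coefficients $\lambda_j$ stay the same. Let $t_1$ be the largest such level with $L(F_t,w)>1$, and let $D$ be a large fixed power of two. If $t_1$ does not exist or $t_1\le Dt_0$, then $\rho_s\asymp1$ and (11) is immediate.

Otherwise let $J=J_{Dt_0}$. For $j\in J$, let $\tau_j$ be the largest level $t\le t_1$ with $j\in J_t$. Then
$$\alpha(J)>1,\qquad Dt_0\le\tau_j\le t_1,\qquad \rho_s\asymp\frac{t_1}{t_0}\prod_{j\in J}\Big(\frac{t_0}{\tau_j}\Big)^{\alpha_j}.\tag{12}$$
For $j\in J$ we have $\beta_j\notin F_{2t_0}$, so $s_j\le t_0$. We can write $\beta_j=\lambda_jw+Bc^j$, with $c^j$ supported on $\{i:s_i\ge\tau_j\}$. This set is disjoint from $J$. Define
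$$x=g_{J^c}+\sum_{j\in J}g_jc^j\in\mathbb R^{J^c},\qquad z=\sum_{j\in J}\lambda_jg_j,$$
$$\Psi g=(x,z),\qquad \Psi'g=(x,z+\varepsilon g_k).$$
Composing $\Psi$ and $\Psi'$ with $(x,z)\mapsto Bx+zw$ gives $B$ and $B'$. It therefore suffices to bound the images of $\nu_s$ under $\Psi$ and $\Psi'$ by $C\rho_s$ times the image of $\nu$ under $\Psi$.

On the support of $\nu_s$ we have $|x_i-g_i|\le Cs_i/D$ for $i\notin J$. For large $D$, both images of $\nu_s$ thus lie in the box
$$\mathcal B=\{s_i/4\le x_i\le3s_i\text{ for }i\notin J,\ \ |z|\le C_1t_0\},$$
where $C_1$ does not depend on $D$. Put $\sigma=\prod_{i\notin J}s_i^{\alpha_i-1}$.

*Upper density bound.* Let $j_*\in J$ maximize $s_j$. The map $g\mapsto(x,g_J)$ has unit Jacobian. For fixed $x$, the last coordinate of $\Psi g$ or $\Psi'g$ is affine in $g_{j_*}$, with slope $\lambda_{j_*}+O(\varepsilon)$. Integrating over the other $g_j$, $j\in J$, shows that both images of $\nu_s$ have density
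$$\lesssim\sigma\,s_{j_*}^{-1}\prod_{j\in J}s_j^{\alpha_j}\le\sigma\,s_{j_*}^{\alpha(J)-1}\le\sigma\,t_0^{\alpha(J)-1}.\tag{13}$$

*Lower density bound.* Choose $j_+,j_-\in J_{t_1}$ with $\lambda_{j_+}>0>\lambda_{j_-}$. Then $\tau_{j_\pm}=t_1$. Fix a small $\eta>0$ and take $D\ge\eta^{-2}$. Given $(x,z)\in\mathcal B$, let
$$g_{j_-}\in[\eta t_1,2\eta t_1],\qquad g_j\in[\eta^2\tau_j,2\eta^2\tau_j]\quad\text{for }j\in J\setminus\{j_+,j_-\}.$$
Solving $\Psi g=(x,z)$ for the remaining coordinates gives
$$g_{j_+}=|\lambda_{j_-}/\lambda_{j_+}|\,g_{j_-}+O(\eta^2t_1),\qquad g_i=x_i+O(\eta s_i)\quad\text{for }i\notin J.$$
The second estimate uses $\tau_j\le s_i$ whenever $c^j_i\ne0$.

For small $\eta$ all coordinates are positive, with $g_j\asymp\tau_j$ on $J$ and $g_i\asymp s_i$ off $J$. Integrating over the chosen intervals, the image of $\nu$ under $\Psi$ has density
$$\gtrsim\sigma\,t_1^{-1}\prod_{j\in J}\tau_j^{\alpha_j}\quad\text{on }\mathcal B.\tag{14}$$
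By (12), the ratio of (13) to (14) is $O(\rho_s)$. This proves (11).

**Step 4: the exponent at each level.** For a set $I$ not containing $k$, let $F_I=\operatorname{span}\{\beta_j:j\notin I\}$, and put
$$e(I)=\alpha(I)+\begin{cases}2,&w\in F_I,\\ (L(F_I,w)-1)_+,&w\notin F_I.\end{cases}$$
By (10) and (11), $u_s\lesssim\rho_sm_s(\varepsilon s_k/t_0)^2$. Also $m_s=\prod_{t\le1}2^{-\alpha(I_t)}$, the product being over dyadic $t$. Separating the levels above, below and within $\mathcal T$ gives
$$u_s\lesssim s_k^{\alpha_k}\ \prod_j\min\Big(1,\frac{s_j}{\varepsilon s_k}\Big)^{\alpha_j}\ \prod_{t\in\mathcal T}2^{-e(I_t)}.\tag{15}$$

We show that $e(I)\ge\gamma$, and identify when equality can hold. Write $F=F_I$, and note that $\alpha(I)\ge A(F)$.

- Suppose $w\in F$. Then $e(I)\ge2$. Equality with $\gamma$ requires $I=\emptyset$ and $\gamma=2$.
- Suppose $w\notin F$ and $(L(F,w)-1)_+=(L(F)-1)_+$. Then $e(I)\ge\kappa(F)\ge\gamma_k$ by (8). Equality with $\gamma$ requires $I=\{j:\beta_j\notin F\}$ and $\kappa(F)=\gamma_k=\gamma$.
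- In the remaining case, $L(F)=L(F,v)>1$ for some $v$ such that the flat $F'=F+\mathbb Rv$ does not contain $w$. Then $e(I)\ge A(F)>A(F')+1$. If $A(F')\le1$, then $A(F')=\kappa(F')\ge\gamma_k$ by (8). If $A(F')>1$, then $e(I)>2$. In both cases $e(I)>\gamma$.

In particular, if topic $k$ is not critical, a chain of sets contains at most one $I$ with $e(I)=\gamma$.

**Step 5: summation.** Fix $s_k$. The vector $s$ is determined by the sequence $(I_t)_{t\in\mathcal T}$, together with the values of those $s_j$ that are at least $s_k$ or at most $\varepsilon s_k$. Each coordinate of the first kind has at most $1+\log_2(1/s_k)$ possible values. Each coordinate of the second kind contributes a convergent geometric series to the sum of the square roots of (15).

The sequence $(I_t)$ runs through a chain of at most $K$ distinct sets $I^{(l)}$, with multiplicities $n_l$ summing to $n$. There are finitely many chains. Each contributes
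$$\varepsilon^{\gamma/2}\sum_{(n_l)}\prod_l2^{-n_l(e(I^{(l)})-\gamma)/2}.$$
The sum is at most $n^{K-1}$. It is $O(1)$ if at most one set in the chain has $e(I^{(l)})=\gamma$. Finally,
$$\sum_{s_k}s_k^{\alpha_k/2}\big(1+\log_2(1/s_k)\big)^{K-1}<\infty.$$
Substituting in (9) and squaring proves both claims. ∎

*Proof of Theorem 2.* By Proposition 4, we can choose a dyadic $\varepsilon$ with $MH^2(P_\mu,P_{\mu_\varepsilon})\le1/4$. We may take $\varepsilon\asymp r_k(M)$, or $\varepsilon\asymp r_k(M\log^{2K-2}M)$ in the critical case. For large $M$, the point $\beta_k+\varepsilon w$ lies in $\Delta^{V-1}$ and differs from the other topics. Set $\mu^{(M)}=\mu_\varepsilon$.

The total variation distance between the laws of the two samples is at most $\sqrt M\,H(P_\mu,P_{\mu_\varepsilon})\le1/2$. Every test between them therefore has an error probability of at least $1/4$ under one of the two. An estimate with error below $\varepsilon\|w\|/2$ identifies the parameter, so the theorem follows. ∎
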